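# Bandit Convex Optimization with Restricted Sampling Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-free bandit algorithm of Chen, Zhang and Karbasi samples on a sphere and has regret $O(nT^{4/5})$ in dimension $n$ with horizon $T$. We determine how far this can be improved by a learner that samples from a prescribed family of ellipsoids and is otherwise unrestricted. For every family, we characterize the minimax regret against adaptive adversaries, up to $\mathrm{poly}(n,\log T)$ factors, by how well the family preconditions a worst-case matrix. For spheres and diagonal-plus-low-rank shapes the answer is $\Theta(\sqrt n\,T^{3/4})$, which the original algorithm attains after retuning. No semialgebraic family with at most $\lfloor n^2/4\rfloor$ parameters beats $T^{3/4}$. One more parameter gives $\tilde O(T^{2/3})$, and further drops in the exponent occur at the Turán numbers.

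## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly plays a point of a convex body and sees only the value of the current loss at that point. To learn about other points she must randomize. Most efficient algorithms do so by sampling from an ellipsoid around a current iterate.

Chen, Zhang and Karbasi (2018) wanted each round to cost little more than one linear optimization. They gave up both projections and Dikin ellipsoids, sampled on a sphere, and proved regret $O(nT^{4/5})$. Garber and Kretzu (2020) improved this to $O(\sqrt n\,T^{3/4})$, again with spheres. In contrast, methods that maintain a full sampling matrix achieve $\tilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; He and Zhang, 2026).

The cost of giving up projections has been studied extensively. We study the cost of the other decision. Can a better estimator, update rule or choice of radii make spherical sampling beat $T^{3/4}$? Would a Dikin ellipsoid have helped, or a diagonal or low-rank matrix? Existing minimax bounds do not answer this: the $\Omega(\sqrt n\,T^{3/4})$ bound of Rajaraman and Han (2026) requires $T\lesssim n^{10/3}$, and no such bound can hold for all learners at long horizons.

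In this paper, we answer these questions for every family of ellipsoids. Table 1 lists some consequences.

| Allowed ellipsoids | Minimax regret |
|---|---|
| Spheres, or diagonal plus rank $\le n/10$ | $\Theta(\sqrt n\,T^{3/4})$ † |
| Dikin ellipsoids of a barrier with rational Hessian, $n\ge4$ | $\Omega(T^{3/4})$ |
| Any family with $\le\lfloor n^2/4\rfloor$ parameters | $\Omega(T^{3/4})$ |
| Best family with $\lfloor n^2/4\rfloor+1$ parameters, $n\ge 3$ | $\tilde\Theta(T^{2/3})$ |
| Identity plus rank $k\le n-2$ | $\tilde\Theta(T^{\frac12+\frac1{2\ell+2}})$, $\ell=\lfloor\frac{n-1}{n-k-1}\rfloor$ |
| Aspect ratio at most $a$ | $\tilde\Theta(\sqrt T+T^{3/4}/\sqrt a)$ |

*Table 1: Regret with restricted sampling. The dimension is fixed except in the first row. † The upper rate is due to Flaxman et al. (2005).*

### Our Contributions

**A lower bound for all update rules.** Our lower bound allows unlimited computation, arbitrary use of past observations, and a secret random radius. It shows that the algorithm of Chen et al., with new parameters, is optimal in both $n$ and $T$ among all learners that sample on spheres.

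**A matching algorithm for every family.** If the allowed ellipsoids approximate the desired ones within a factor $\chi$, our algorithm pays only a factor $\chi$ in its $\sqrt T$ term. This makes the lower bound tight up to $\mathrm{poly}(n,\log T)$.

**Techniques.** The adversary measures the learner's ellipsoid in a norm that the family approximates badly. It puts the useful slope along the short axes, and adds a convex wall that hides the slope from distant samples and charges for them. Masking a signal by a soft maximum, and tracking it through Fisher information, are ideas of Rajaraman and Han (2026).

The algorithm restarts when its regret is negative, following Hazan and Li (2016) and Bubeck et al. (2017). As in Bakhtiari et al. (2026), it holds half of the curvature in reserve to certify these restarts. The new ingredient is a *nonsymmetric* curvature estimate, whose noise is linear in $\chi$, whereas that of a Hessian estimate is quadratic. We sum these estimates over a phase and square the sum to obtain a convex regularizer.

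## 2 Preliminaries

### 2.1 Notation

Let $n\ge2$. We write $B^n$ and $S^n$ for the unit ball and unit sphere of $\mathbb R^n$. The singular values of a matrix are $s_1\ge\dots\ge s_n$, its norm is $s_1$, and its condition number is $\operatorname{cond}=s_1/s_n$.

The constraint set is a convex body with $rB^n\subseteq\mathcal K\subseteq B^n$. Losses $f_t:\mathcal K\to[-1,1]$ are convex and $1$-Lipschitz. Asymptotic notation treats $r$ as a constant.

### 2.2 Bandit Convex Optimization with a Family of Ellipsoids

A *family* $\mathcal E$ is a nonempty set of symmetric positive definite matrices that is closed under positive scaling. In round $t$, an *$\mathcal E$-learner* computes a center $x_t\in\mathcal K$, a shape $E_t\in\mathcal E$ and a distribution for a radius $\rho_t\ge0$. These may be any measurable functions of her past plays and observations. She draws $\rho_t$ and a uniform $u_t\in S^n$ independently, plays
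$$y_t=x_t+\rho_tE_tu_t\in\mathcal K,$$
and observes $f_t(y_t)$.

The adversary chooses $f_t$ using the past and its own randomness. Thus it knows $x_t$, as in the protocol of Chen et al., but it does not know $\rho_t$ or $u_t$. Define
$$\mathcal R_T(\mathcal E)=\inf_{\mathcal E\text{-learners}}\ \sup_{\text{adversaries}}\ \mathbb E\Big[\sum_{t=1}^Tf_t(y_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\Big].$$

Adaptivity is what gives the restriction content. Against an oblivious adversary, a learner could recycle old randomness into her centers and imitate any sampling rule.

### 2.3 Smoothing

Suppose $E\succ0$ and $x_0+EB^n\subseteq\mathcal K$. Let $z$ be uniform on $S^n$ with probability $1/2$, and uniform on $B^n$ otherwise. For a loss $f$, put $y=x_0+Ez$ and
$$g^\circ=2nf(y)\mathbf 1_{\|z\|=1}E^{-1}z,\qquad N^\circ=2f(y)\big(n\mathbf 1_{\|z\|=1}zz^\top-\mathbf 1_{\|z\|<1}I\big)E^{-1}.\tag{1}$$
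The vector $g^\circ$ is a version of the one-point estimate of Flaxman et al. (2005). The next lemma is related to the regret-switching lemma of Bakhtiari et al. (2026), but needs no restriction to a neighborhood of $x_0$.

**Lemma 1.** *The means $\bar g^\circ$ and $\bar N^\circ$ of these estimates have norm at most $1$. For every $x\in\mathcal K$,*
$$f(x)-\mathbb Ef(y)\ge\bar g^\circ\cdot(x-x_0)+\|\bar N^\circ(x-x_0)\|-3\operatorname{tr}(\bar N^\circ E).$$

*Proof.* Let $\phi(w)=f(x_0+Ew)$, and let $b$ and $u$ be uniform on $B^n$ and $S^n$. The divergence theorem gives
$$\mathbb E\nabla\phi(b)=n\mathbb E[\phi(u)u],\qquad \mathbb E[b\nabla\phi(b)^\top]=n\mathbb E[\phi(u)uu^\top]-\mathbb E[\phi(b)]I.$$
Hence $\bar g^\circ=\mathbb E\nabla f(x_0+Eb)$ and $\bar N^\circ=\mathbb E[b\nabla f(x_0+Eb)^\top]$, which proves the norm bounds. Set $\tau=\operatorname{tr}(\bar N^\circ E)=\mathbb E[b\cdot\nabla\phi(b)]$. Taking traces above gives $\mathbb Ef(y)=\mathbb E\phi(b)+\tau/(2n)$.

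By convexity, $D_w(b)=\phi(w)-\phi(b)-\nabla\phi(b)\cdot(w-b)$ is nonnegative. Jensen's inequality gives $0\le\mathbb ED_0(b)\le\tau$. For $w=E^{-1}(x-x_0)$ we have $\mathbb E[b(D_0(b)-D_w(b))]=\bar N^\circ(x-x_0)$. Therefore
$$\|\bar N^\circ(x-x_0)\|\le\mathbb ED_w(b)+\mathbb ED_0(b)\le f(x)-\mathbb E\phi(b)-\bar g^\circ\cdot(x-x_0)+2\tau .$$
Substituting for $\mathbb E\phi(b)$ finishes the proof. ∎

## 3 Algorithms and Main Results

Define the *distortion* of a family by
$$\chi(\Lambda)=\sup_{I\preceq P\preceq\Lambda I}\ \inf_{E\in\mathcal E}\operatorname{cond}(PE),\qquad\Lambda\ge1.$$
This is the condition number left after a worst-case matrix is preconditioned by the best member of $\mathcal E$.

Truncating the spectrum of $P$ at $\Lambda$ shows that $\chi(\Lambda)\le\chi(a\Lambda)\le a\chi(\Lambda)$ for $a\ge1$. So $\chi$ is continuous and nondecreasing. Let $\Lambda_T$ be the solution of
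$$\Lambda\,\chi(\Lambda)=\sqrt T,$$
and set $\Lambda_T=1$ if $\chi(1)>\sqrt T$.

Algorithm 1 follows the regularized leader. It keeps an affine function $L$ of accumulated gradient estimates, a quadratic regularizer $Q$, and an affine map $h:\mathbb R^n\to\mathbb R^n$ of pending curvature estimates. Given $\Lambda\ge2$, its parameters are
$$J=\lceil3\cdot10^4\,n\ln\Lambda\rceil,\quad\gamma=\frac r{nJ},\quad\Gamma=\frac{6n\chi(\Lambda)}\gamma,\quad\eta=\min\Big\{\frac{r\Lambda}{15T},\ \frac1{180\,\Gamma\sqrt{2JT\ln(2T^3)}}\Big\}.$$

---

**Algorithm 1: BCO with Ellipsoids from $\mathcal E$**

Initialize $L=0$, $h=0$ and $Q(x)=\|x\|^2$. For $t=1,\dots,T$:

1. If $Q>16$ at the minimizer of $L+Q$, reinitialize $L,h,Q$ and start a new *epoch*. Let $\mu_t=\arg\min_{\mathbb R^n}(L+Q)$.
2. Let $A=\frac12\nabla^2Q$. If $A\not\preceq\Lambda^2I$, abort and play $0$ from now on. Otherwise choose $E_t\in\mathcal E$, as a fixed function of $A$, so that the singular values of $A^{1/2}E_t$ lie in $[\gamma/(2\chi(\Lambda)),\gamma]$.
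3. Let $x_t$ be the point of the segment $[0,\mu_t]$ closest to $\mu_t$ such that $x_t+E_tB^n\subseteq\mathcal K$.
4. Play $y_t=x_t+E_tz_t$ as in Section 2.3. Let $g_t,N_t$ be the estimates (1).
5. If $x_t\ne\mu_t$, take a unit vector $\nu$ with $\nu\cdot x_t+\|E_t\nu\|=\max_{x\in\mathcal K}\nu\cdot x$. Add $\frac8r\nu$ to $g_t$ and $\frac4r\frac{E_t\nu\nu^\top}{\|E_t\nu\|}$ to $N_t$.
6. Add $\eta g_t\cdot(x-\mu_t)$ to $L(x)$ and $\eta N_t(x-\mu_t)$ to $h(x)$.
7. If $\max\{\|h(x)\|:Q(x)\le100\}\ge1/8$, add $\|h\|^2$ to $Q$ and reset $h=0$. This *completes a phase*.

---

The choice in step 2 exists because $I\preceq A^{1/2}\preceq\Lambda I$. It can be made measurably by searching a countable dense subset of $\mathcal E$ and rescaling. Step 3 is possible because $\|E_t\|\le\gamma\le r/2$. In step 5 the ellipsoid touches the boundary of $\mathcal K$, and $\nu$ is an outer normal at a contact point.

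**Theorem 1 (Proof in Section 5).** *There are absolute constants $c,C>0$ such that, for every family $\mathcal E$ and every $T\ge1$,*
$$\frac{c\,r}{n^2}\cdot\frac T{\Lambda_T}\ \le\ \mathcal R_T(\mathcal E)\ \le\ \frac{C\,n^{7/2}\ln^2(2T)}r\cdot\frac T{\Lambda_T}.$$
*The lower bound uses continuously differentiable losses and a comparator chosen before the first round.*

For the cheapest families we also obtain the exact order in $n$. The algorithm of Chen et al., restated in Appendix A, has a radius $\delta$, a learning rate $\eta$ and Frank–Wolfe steps $\sigma_t$.

**Theorem 2 (Proof in Appendix A).** *Suppose that for each $E\in\mathcal E$, the matrix $E^2$ is a nonnegative diagonal matrix plus a symmetric matrix of rank at most $n/10$. Then, for an absolute constant $c>0$ and all $T\ge n^2$,*
$$\mathcal R_T(\mathcal E)\ge c\,r\sqrt n\,T^{3/4}.$$
*For $T>(n/r)^2$, the algorithm of Chen et al. with $\delta=\sqrt{rn}\,T^{-1/4}$, $\eta=\delta/(n\sqrt T)$ and $\sigma_t=T^{-1/2}$ has expected regret at most $11\sqrt{n/r}\,T^{3/4}$.*

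Thus one linear optimization per round already extracts everything that these ellipsoids allow, up to a factor depending only on $r$.

How rich must a family be to do better? Say that $\mathcal E$ has *at most $d$ parameters* if $\{E\in\mathcal E:\|E\|=1\}$ is a semialgebraic set of dimension at most $d$. This includes families in which $E^2$ or $E^{-2}$ is, up to scale, a rational function on a semialgebraic subset of $\mathbb R^d$.

Let $\mathsf t(n,\ell)$ be the Turán number, the maximum of $\sum_{i<j}n_in_j$ over nonnegative integers with $n_1+\dots+n_\ell=n$. In particular, $\mathsf t(n,2)=\lfloor n^2/4\rfloor$.

**Theorem 3 (Proof in Appendix B).** *Fix $n$ and $1\le\ell\le n-1$.*

*(a) Every family with at most $\mathsf t(n,\ell+1)$ parameters has $\chi(\Lambda)=\Omega(\Lambda^{1/\ell})$ and $\mathcal R_T(\mathcal E)=\Omega(T^{\frac12+\frac1{2\ell+2}})$. The constants may depend on the family.*

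*(b) Some family with at most $\mathsf t(n,\ell)+1$ parameters has $\mathcal R_T(\mathcal E)=\tilde O(T^{\frac12+\frac1{2\ell+2}})$.*

This determines the best exponent for every parameter budget up to $\mathsf t(n,n)=\binom n2$. The successive exponents are $\frac34,\frac23,\frac58,\frac35,\dots$

## 4 Examples

We will use the following fact. If $\operatorname{cond}(PE)=\kappa$, then after rescaling $E$,
$$\kappa^{-2}P^{-2}\preceq E^2\preceq P^{-2}.\tag{2}$$
By the min–max principle, each ordered eigenvalue of $E$ is then between $1/\kappa$ and $1$ times the corresponding eigenvalue of $P^{-1}$.

**Dikin ellipsoids:** Let $\mathcal K$ be semialgebraic and let $R$ be a barrier with rational Hessian, such as the logarithmic barrier of a polytope, a ball or a spectrahedron. The multiples of $(\nabla^2R(x))^{-1/2}$ have at most $n$ parameters. For $n\ge4$ we have $n\le\lfloor n^2/4\rfloor$, so the regret is $\Omega(T^{3/4})$. Avoiding these ellipsoids therefore costs nothing in the best attainable exponent.

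**Identity plus low rank:** Allow all $E$ for which $E^2$ differs from a multiple of $I$ by a matrix of rank at most $k\le n-2$. Equivalently, $E$ has an eigenvalue of multiplicity at least $m=n-k$. We claim that $\chi(\Lambda)=\Lambda^{1/\ell}$, where $\ell=\lfloor(n-1)/(m-1)\rfloor$.

The ordered spectrum of $P$ contains $\ell$ windows of $m$ consecutive eigenvalues that overlap only at their endpoints. In one of them, the ratio of the endpoints is at most $\Lambda^{1/\ell}$. Replace the eigenvalues in that window by their minimum and invert. This gives an allowed $E$ with $\operatorname{cond}(PE)\le\Lambda^{1/\ell}$.

Conversely, since $(\ell+1)(m-1)\ge n$, we can give $P$ eigenvalues among $\Lambda^{i/\ell}$, $0\le i\le\ell$, each with multiplicity below $m$. Any $m$ consecutive eigenvalues include two distinct values, so (2) forces $\kappa\ge\Lambda^{1/\ell}$.

Hence $\Lambda_T=T^{\ell/(2\ell+2)}$. In particular, corrections of rank $k<(n-1)/2$ leave the regret exponent at $3/4$.

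**Bounded aspect ratio:** Allow all $E$ with $\operatorname{cond}(E)\le a$. Then $\chi(\Lambda)=\max\{1,\Lambda/a\}$. The lower bound follows from $\operatorname{cond}(P)\le\operatorname{cond}(PE)\operatorname{cond}(E)$. For the upper bound, truncate the spectrum of $P$ at $a$ and invert. Thus $T/\Lambda_T=\max\{\sqrt T,T^{3/4}/\sqrt a\}$.

## 5 Proof of Theorem 1

### 5.1 The Lower Bound

We first show that a flat ellipsoid rarely produces a short sample with a large component along its short axes.

**Lemma 2.** *Let $1\le j\le n/2$, and let the invertible matrix $W$ satisfy $s_j(W)\ge\kappa s_{n-j+1}(W)$ with $\kappa>0$. Let $\Pi$ project onto the span of its last $j$ left singular vectors. If $v=\rho Wu$, where $u$ is uniform on $S^n$ and independent of $\rho\ge0$, then for every $b>0$,*
$$\mathbb E\big[\|\Pi v\|^2\mathbf 1_{\|v\|\le b}\big]\le\frac{3b}{\kappa^2}\,\mathbb E\|v\|.$$

*Proof.* Express $u$ in the basis of right singular vectors. Write the norms of its first $j$ and last $j$ coordinates as $U\cos\alpha$ and $U\sin\alpha$. Representing $u$ as a normalized Gaussian vector shows that $\alpha$ is independent of $U$ and has density proportional to $(\sin2\alpha)^{j-1}$ on $[0,\pi/2]$.

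This density is symmetric about $\pi/4$, so $\mathbb E\cos\alpha=\frac12\mathbb E(\cos\alpha+\sin\alpha)\ge\frac12$. It is also nondecreasing on $[0,\pi/4]$. Hence $\Pr(\cos\alpha\le p)\le\frac2\pi\arcsin p\le p$ for $0\le p\le1/\sqrt2$, and so $\Pr(\cos\alpha\le p)\le\sqrt2\,p$ for all $p\ge0$.

Condition on $\beta=\rho s_j(W)U$, which we may assume is positive. We have $\|v\|\ge\beta\cos\alpha$ and $\|\Pi v\|\le\beta/\kappa$. Conditionally, the left side of the claim is at most $\sqrt2\,b\beta/\kappa^2$, while the mean of $\|v\|$ is at least $\beta/2$. ∎

**Lemma 3.** *Let $I\preceq P\preceq\Lambda I$, $1\le j\le n/2$ and $\kappa>0$. Suppose $s_j(PE)\ge\kappa s_{n-j+1}(PE)$ for all $E\in\mathcal E$. Then, for $0<\varepsilon\le r/(16\Lambda)$,*
$$\mathcal R_T(\mathcal E)\ge\frac{\varepsilon Tj^2}{10\,(n^2+1600\,\varepsilon^2T/\kappa^2)}.$$

*Proof.* **The losses.** The density $p_a(x)=a^{-1}\cos^2(\pi x/(2a))\mathbf 1_{|x|\le a}$ is continuously differentiable and has Fisher information $\pi^2/a^2$. The adversary draws $\theta\in\mathbb R^n$ with independent coordinates from $p_{1/\sqrt n}$, and independent offsets $\xi_t$ from $p_{1/2}$. Since $\|\theta\|\le1$, the comparator $x^\circ=rP^{-1}\theta$ lies in $\mathcal K$.

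Let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. It is convex and continuously differentiable, with $0\le\psi'\le1$ and $\psi(s)\ge s$.

In round $t$, put $w_t=Px_t/r$. Let $\Pi_t$ project onto the span of the last $j$ left singular vectors of $PE_t$. Call the round *near* if $\|w_t\|\le2$. In a near round, define
$$a_t=\Pi_t(\theta-w_t),\qquad\phi_t(v)=-a_t\cdot v+\psi\big(4\|v\|-22+a_t\cdot v\big).$$
Since $\|a_t\|\le3$, this function has three properties:

- $\phi_t(v)=-a_t\cdot v$ when $\|v\|\le3$;
- $\phi_t(v)\ge4\|v\|-22$ everywhere, with equality when $\|v\|\ge23$;
- $\|\nabla_\theta\phi_t(v)\|\le\|\Pi_tv\|\mathbf 1_{\|v\|\le23}$.

In all other rounds, let $\phi_t(v)=w_t\cdot v/\|w_t\|$. The adversary plays
$$f_t(y)=\varepsilon\phi_t\big(P(y-x_t)/r\big)+\xi_t .$$
Each $\phi_t$ is convex, continuously differentiable, $4$-Lipschitz and zero at the origin. So $f_t$ is $\frac14$-Lipschitz and takes values in $[-1,1]$ on $\mathcal K$.

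**Regret in one round.** Write $v_t=P(y_t-x_t)/r$, and let $\mathbb E_t$ condition on $\theta$ and the past. Define
$$\Delta_t=\mathbb E_t\phi_t(v_t)-\phi_t(\theta-w_t),\qquad D=\sum_t\mathbb E\Delta_t .$$
The expected regret against $x^\circ$ is $\varepsilon D$. Let $\hat\theta_t=w_t$ in near rounds and $\hat\theta_t=0$ otherwise. We claim that
$$\Delta_t\ge\|\Pi_t(\theta-\hat\theta_t)\|^2.\tag{3}$$
Indeed, $\mathbb E_tv_t=0$, so $\mathbb E_t\phi_t(v_t)\ge0$ by Jensen's inequality. In a near round, $\phi_t(\theta-w_t)=-\|a_t\|^2$. In any other round, $\phi_t(\theta-w_t)\le-1\le-\|\Pi_t\theta\|^2$. In near rounds, the second property also gives
$$\mathbb E_t\|v_t\|\le(\Delta_t+22)/4.\tag{4}$$

**Information.** Fix the learner's random seed, which is independent of $\theta$. Then $w_t,\Pi_t,v_t$ are functions of the earlier observations $Y_s=f_s(y_s)$. The joint density of $(\theta,Y_1,\dots,Y_T)$ is
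$$p(\theta,Y)=\prod_{i=1}^np_{1/\sqrt n}(\theta_i)\prod_{t=1}^Tp_{1/2}\big(Y_t-\varepsilon\phi_t(v_t)\big).$$
Let $Z=\nabla_\theta\ln p$. The contribution of round $t$ to $Z$ is $-\varepsilon(p_{1/2}'/p_{1/2})(\xi_t)\nabla_\theta\phi_t(v_t)$. It has mean zero given $\theta$, the past and $v_t$, and it vanishes unless the round is near. The contributions are therefore orthogonal to each other and to the prior term. Averaging over the seed, Lemma 2 and (4) give
$$\mathbb E\|Z\|^2=\pi^2n^2+4\pi^2\varepsilon^2\sum_t\mathbb E\|\nabla_\theta\phi_t(v_t)\|^2\le\pi^2\Big(n^2+\frac{69\varepsilon^2}{\kappa^2}(D+22T)\Big).\tag{5}$$

We finish with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The density $p$ is continuously differentiable in $\theta$ and vanishes on the boundary of the prior's cube. For a fixed seed and fixed $Y$, both $\Pi_t$ and $\hat\theta_t$ are constant. Thus
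$$\mathbb E[Z\cdot\Pi_t(\theta-\hat\theta_t)]=-\mathbb E\operatorname{tr}\Pi_t=-j.$$
Cauchy–Schwarz and (3) yield $D\ge Tj^2/\mathbb E\|Z\|^2$. If $D\le T$, the lemma follows from (5). If $D>T$, it holds because $j\le n$. ∎

Now take $\Lambda=\Lambda_T$, $j=1$, $\kappa=\chi(\Lambda)/2$ and $\varepsilon=r/(16\Lambda)$. A suitable $P$ exists by the definition of $\chi$. Since $\Lambda\chi(\Lambda)\ge\sqrt T$, Lemma 3 gives
$$\mathcal R_T(\mathcal E)\ge\frac{rT}{160(n^2+25)\Lambda_T}.$$
This proves the lower bound.

### 5.2 The Upper Bound

We analyze Algorithm 1. In this subsection, $\mathbb E_t$ conditions on everything before the draw of $z_t$, including $f_t$. Write $\bar g_t=\mathbb E_tg_t$ and $\bar N_t=\mathbb E_tN_t$.

**Lemma 4.** *In every round before an abort, $\|\bar N_t\|\le5/r$, and for all $x\in\mathcal K$,*
$$f_t(x)-\mathbb E_tf_t(y_t)\ge\bar g_t\cdot(x-\mu_t)+\|\bar N_t(x-\mu_t)\|-3\operatorname{tr}(\bar N_tE_t).$$

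*Proof.* The norm bound and the case $x_t=\mu_t$ follow from Lemma 1. Suppose $x_t\neq\mu_t$. Replacing the center $x_t$ by $\mu_t$ on the right side of Lemma 1 changes it by at most $2\|\mu_t-x_t\|$. We show that step 5 pays for this.

We have $\nu\cdot x_t\ge r/2$ and $\|x_t\|\le1$, and $\mu_t-x_t$ is a positive multiple of $x_t$. So $d=\nu\cdot(\mu_t-x_t)$ is at least $\frac r2\|\mu_t-x_t\|$. For $x\in\mathcal K$, put $b=\nu\cdot(x-\mu_t)$. Then $b+d\le\|E_t\nu\|$, and therefore
$$3\|E_t\nu\|\ge2(b+d)+|b+d|\ge2b+|b|+d .$$
Multiplying by $4/r$ gives
$$0\ge\tfrac8rb+\tfrac4r|b|-\tfrac{12}r\|E_t\nu\|+2\|\mu_t-x_t\|.$$
The first three terms are the linear, norm and trace terms of the corrections in step 5. Add this inequality to Lemma 1 and use the triangle inequality. ∎

Within an epoch, a *phase* is a maximal run of rounds that use the same $Q$. Only the last phase of an epoch can be incomplete. Write $\|v\|_A^2=v^\top Av$ and $Q(x)=Q(m)+\|x-m\|_A^2$, where $m$ minimizes $Q$. Since $Q\ge0$, the function $\sqrt Q$ is $1$-Lipschitz in $\|\cdot\|_A$.

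**Lemma 5.** *(a) Throughout a phase, $\|h\|\le1/4$ on $\{Q\le100\}$, and the linear part $H$ of $h$ satisfies $\|HA^{-1/2}\|\le1/36$.*

*(b) After each round, $\min(L+Q)\ge-1$, and $Q\le25$ at the minimizer of $L+Q$.*

*Proof.* By (1), step 2 and $A\succeq I$,
$$\|A^{-1/2}g_t\|\le\Gamma,\qquad\|N_tA^{-1/2}\|_F\le\Gamma.\tag{6}$$
Also $\eta\Gamma\sqrt T\le1/180$, and step 1 ensures $Q(\mu_t)\le16$.

(a) On $\{Q\le100\}$ we have $\|x-\mu_t\|_A\le14$. One round therefore changes $h$ there by at most $14\eta\Gamma\le1/8$, and step 7 gives the first claim. This set contains the $A$-ball of radius $9$ around $m$. Comparing $h$ at opposite points of that ball gives the second claim.

(b) The minimum starts at $0$. Step 6 lowers it by $\eta^2\|A^{-1/2}g_t\|^2/4\le1/T$, and step 7 cannot lower it.

Step 6 moves the minimizer to a point $\mu'$ with $\|\mu'-\mu_t\|_A\le\eta\Gamma/2$, so $\sqrt{Q(\mu')}\le4.5$. If step 7 then moves it to $\mu''$, optimality gives
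$$\|\mu''-\mu'\|_A^2+\|h(\mu'')\|^2\le\|h(\mu')\|^2\le1/16.$$
So the updated $Q$ is at most $4.75^2+1/16<25$ at $\mu''$. ∎

**Estimation errors.** Let phase $i$ have length $T_i$ and use $Q_i,A_i,m_i$. Define
$$L_i(x)=\eta\sum_{t\in\text{phase }i}g_t\cdot(x-\mu_t),\qquad h_i(x)=\eta\sum_{t\in\text{phase }i}N_t(x-\mu_t),$$
and let $H_i$ be the linear part of $h_i$. Define $\bar L_i,\bar h_i,\bar H_i$ in the same way from $\bar g_t,\bar N_t$.

In the coordinates $w=A_i^{1/2}(x-m_i)$, consider the affine map $x\mapsto(g_t\cdot(x-\mu_t),N_t(x-\mu_t))$. By (6) and $\|\mu_t-m_i\|_{A_i}\le4$, its coefficient matrix $X_t$, including the constant column, has Frobenius norm at most $6\Gamma$.

A sum of $k$ Hilbert-space martingale differences of norm at most $b$ has norm above $\lambda$ with probability at most $2e^{-\lambda^2/(2kb^2)}$ (Pinelis, 1994, Theorem 3.5). For each possible starting round and length, apply this to $X_t-\mathbb E_tX_t$. We set a difference to zero unless a phase starts in that round and contains round $t$, which is a predictable condition.

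A union bound over at most $T^2$ choices gives an event $\mathcal G$ of probability at least $1-1/T$. On $\mathcal G$, the coefficients of $(L_i-\bar L_i,h_i-\bar h_i)$ have norm at most $e_i=12\eta\Gamma\sqrt{2T_i\ln(2T^3)}$ in every phase. Consequently
$$\|(H_i-\bar H_i)A_i^{-1/2}\|\le e_i,\qquad|L_i-\bar L_i|+\|h_i-\bar h_i\|\le15e_i\ \text{ on }\{Q_i\le100\}.\tag{7}$$
By Cauchy–Schwarz and the choice of $\eta$, any set of at most $J$ phases satisfies
$$\sum_ie_i\le1/15.\tag{8}$$

**Lemma 6.** *On $\mathcal G$, the algorithm never aborts, and every epoch has at most $J$ phases.*

*Proof.* We show by induction that after $k$ completed phases of an epoch, $A\preceq\Lambda^2I$ and $k\le J-1$. This is clear for $k=0$. If it holds for $k-1$, then (8) applies to the first $k$ phases.

We have $A=I+\sum_{i\le k}H_i^\top H_i$ and $A_i\preceq A$. Lemma 4 gives $\sum_i\|\bar H_i\|\le5\eta T/r\le\Lambda/3$. By (7),
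$$\|v\|_A^2\le\Big(1+\frac{2\Lambda^2}9\Big)\|v\|^2+\frac2{225}\|v\|_A^2 .$$
Since $\Lambda\ge2$, this implies $A\preceq\Lambda^2I$.

Next, view $1+Q(x)$ as a positive definite quadratic form in $(1,x)\in\mathbb R^{n+1}$. Its determinant is $(1+\min Q)\det A$. This starts at $1$ and, by Lemma 5(b), is now at most $26\Lambda^{2n}$.

Completing a phase adds a positive semidefinite form. At some point where the old form is at most $101$, the added form is at least $1/64$. Each completed phase therefore multiplies the determinant by at least $1+1/6464$. Hence $k\le6465\ln(26\Lambda^{2n})\le J-1$. ∎

**Regret of an epoch.** Assume $\mathcal G$ and fix an epoch. Let $L,Q,A,m$ be the values after its last round, and let $\mu$ minimize $L+Q$.

Let $\omega(v)=2\|v\|^2$ for $\|v\|\le1/4$, and $\omega(v)=\|v\|-1/8$ otherwise. This Huber function is convex, $1$-Lipschitz and at most $\|v\|$. Define a convex function on $\mathbb R^n$ by
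$$\Psi(x)=2\|x\|^2+\sum_i\bar L_i(x)+\sum_{i\text{ completed}}\omega(\bar h_i(x)).$$

The shape $E_t$ is constant within a phase. By Lemma 5(a), (7) and (8), we have $\|\bar H_iA_i^{-1/2}\|\le1/3$, so $3\operatorname{tr}(\bar H_iE_t)\le n\gamma\le1/J$. Summing Lemma 4 and using Lemma 6, we obtain for all $x\in\mathcal K$
$$\eta\sum_{t\in\text{epoch}}\big(f_t(x)-\mathbb E_tf_t(y_t)\big)\ge\sum_i\big(\bar L_i(x)+\|\bar h_i(x)\|\big)-1\ge\Psi(x)-3.\tag{9}$$

It remains to bound $\Psi$ from below. If $Q(x)\le100$, then $Q_i(x)\le100$ for all $i$, so $\omega(h_i(x))=2\|h_i(x)\|^2$ by Lemma 5(a). Hence (7) and (8) give
$$|\Psi-(L+2Q)|\le1\quad\text{on }\{Q\le100\}.\tag{10}$$

Both $L+Q$ and $Q$ have Hessian $2A$. With $x_0=(\mu+m)/2$, their sum is $V+2\|x-x_0\|_A^2$, where
$$V=\min(L+Q)+Q(m)+\tfrac12\|\mu-m\|_A^2\ge\tfrac12Q(\mu)-1.$$
Since $Q(x_0)\le Q(\mu)\le25$, inequality (10) holds on the ball $\|x-x_0\|_A\le2$. On the boundary of this ball $\Psi\ge V+7$, while $\Psi(x_0)\le V+1$. By convexity, the global minimum of $\Psi$ lies in the ball. Thus $\Psi\ge V-1$ everywhere.

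By (9), the conditional expected regret of the epoch against every $x\in\mathcal K$ satisfies
$$\sum_{t\in\text{epoch}}\big(\mathbb E_tf_t(y_t)-f_t(x)\big)\le\frac{5-Q(\mu)/2}\eta .$$
Every epoch except the last ends with $Q(\mu)>16$ and contributes a negative amount. The last contributes at most $5/\eta$. Outside $\mathcal G$, the sum over all rounds is at most $2T$. Taking the maximum over $x$ and then expectations gives
$$\mathcal R_T(\mathcal E)\le\frac5\eta+2\le\frac{C'}r\Big(\frac T\Lambda+n^{7/2}\chi(\Lambda)\sqrt{T\ln^3\!\Lambda\,\ln(2T)}\Big)$$
for an absolute constant $C'$.

If $\Lambda_T\ge2$, take $\Lambda=\Lambda_T\le\sqrt T$, so that $\chi(\Lambda)\sqrt T=T/\Lambda_T$. If $\Lambda_T<2$, the trivial bound $2T$ suffices. This proves Theorem 1. ∎

## 6 Further Related Work

The closest lower bounds for a class of methods are those of Hu et al. (2016). Their learner sees an abstract gradient oracle with prescribed bias and variance, so their results limit analyses that use only those two properties. Our learner sees the actual function values and may process them in any way.

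He and Zhang (2026) prove that spherical gradient descent is optimal at high confidence over a bounded range of horizons. They also show that their $T^{3/4}$ bound is tight for their tuning, and point to isotropic sampling as the obstacle at longer horizons. Theorem 2 establishes this obstacle for every update rule and tuning.

Dikin ellipsoids were used for bandit sampling by Abernethy et al. (2008) and Saha and Tewari (2011). Sampling matrices learned from estimated curvature appear in Suggala et al. (2021), Fokkema et al. (2024), Bakhtiari et al. (2026) and He and Zhang (2026). The last two have a better dimension dependence than Theorem 1 when all shapes are allowed. Testing for a restart only at the current iterate follows He and Zhang. Steps 3 and 5 of Algorithm 1 adapt the gauge reduction of Mhammedi (2022).

Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove $T^{3/4}$ lower bounds for full-information learners with few linear optimization calls. Those bounds arise from limited access to the constraint set. Ours already hold on a known disk.

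## 7 Conclusion

Against adaptive adversaries, the regret attainable with a family of sampling ellipsoids is determined, up to $\mathrm{poly}(n,\log T)$, by its quality as a family of preconditioners. With the spherical sampling of Chen et al., the bound $O(nT^{4/5})$ can be improved to $O(\sqrt n\,T^{3/4})$ and no further. A smaller exponent requires more than $\lfloor n^2/4\rfloor$ shape parameters or a sampling law that is not elliptical, such as a hidden mixture of shapes. These are statistical limits and do not bound running time. The polynomial gap in $n$ in Theorem 1 remains open.

## Appendix A Proof of Theorem 2

**Lower bound.** Let $\Lambda=(T/n^2)^{1/4}$. We use a matrix that diagonal scaling cannot improve (cf. Forsythe and Straus, 1955). Let $P$ be block diagonal with $\lfloor n/2\rfloor$ copies of
$$P_0=\frac12\begin{pmatrix}\Lambda+1&\Lambda-1\\\Lambda-1&\Lambda+1\end{pmatrix},$$
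and a final entry $1$ if $n$ is odd.

For $d_1,d_2\ge0$ with mean $\bar d$, the matrix $P_0\operatorname{diag}(d_1,d_2)P_0$ has trace $(\Lambda^2+1)\bar d$ and determinant at most $\Lambda^2\bar d^2$. So its larger eigenvalue is at least $\Lambda^2\bar d$ and its smaller eigenvalue is at most $\bar d$.

Let $j_0=\lceil\lfloor n/2\rfloor/2\rceil$. Given a nonnegative diagonal matrix $D$, let $d^*$ be the $j_0$-th smallest of its block means. Then $PDP$ has at least $j_0$ eigenvalues $\ge\Lambda^2d^*$ and at least $j_0$ eigenvalues $\le d^*$. By interlacing, a perturbation of rank $k$ lowers each count by at most $k$.

The squared singular values of $PE$ are the eigenvalues of $PE^2P$. Lemma 3 therefore applies with $\kappa=\Lambda$ and $j=j_0-\lfloor n/10\rfloor\ge n/10$. With $\varepsilon=r/(16\Lambda)$ we have $1600\varepsilon^2T/\kappa^2\le7n^2$. The regret is thus at least $\varepsilon T/8000=r\sqrt n\,T^{3/4}/128000$.

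**Upper bound.** Put $\alpha=\delta/r<1$, $\mathcal K'=(1-\alpha)\mathcal K$, $\sigma=T^{-1/2}$ and $x_1=0$. The algorithm of Chen et al. plays $y_t=x_t+\delta u_t$ and sets
$$g_t=\frac n\delta f_t(y_t)u_t,\qquad F_t(x)=\eta\sum_{s<t}g_s\cdot x+\|x\|^2,\qquad x_{t+1}=(1-\sigma)x_t+\sigma v_t,$$
where $v_t$ minimizes $\nabla F_t(x_t)\cdot v$ over $\mathcal K'$.

Let $x_t^*=\arg\min_{\mathcal K'}F_t$, $b_t=F_t(x_t)-F_t(x_t^*)$ and $b_t^+=F_t(x_{t+1})-F_t(x_t^*)$. The diameter is at most $2$, so the Frank–Wolfe step gives $b_t^+\le(1-\sigma)b_t+4\sigma^2$. By strong convexity and $\eta\|g_t\|\le\sigma$,
$$b_{t+1}\le b_t^+-\|x_{t+1}^*-x_t^*\|^2+\eta g_t\cdot(x_{t+1}-x_{t+1}^*)\le b_t^++\eta g_t\cdot(x_{t+1}-x_t^*)+\sigma^2/4.$$

The improvement over the original analysis comes from the fact that $x_{t+1}-x_t^*$ does not depend on $u_t$. We may therefore take expectations before applying Cauchy–Schwarz. The mean $\bar g_t=\mathbb E_tg_t$ is the gradient at $x_t$ of the average of $f_t$ over balls of radius $\delta$, so $\|\bar g_t\|\le1$. Since $\|x_{t+1}-x_t^*\|^2\le b_t^+$ and $\eta^2\le\sigma^3$,
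$$\mathbb E_tb_{t+1}\le\Big(1+\frac\sigma2\Big)b_t^++\frac{\eta^2}{2\sigma}+\frac{\sigma^2}4\le\Big(1-\frac\sigma2\Big)b_t+7\sigma^2.$$
As $b_1=0$, it follows that $\mathbb Eb_t\le14\sigma$ and $\mathbb E\|x_t-x_t^*\|\le4T^{-1/4}$.

For $x\in\mathcal K$, let $x'=(1-\alpha)x$. Smoothing and convexity give $f_t(y_t)-f_t(x)\le\bar g_t\cdot(x_t-x')+4\alpha$. Moreover,
$$\sum_t\bar g_t\cdot(x_t-x')\le\sum_t\|x_t-x_t^*\|+\sum_tg_t\cdot(x_t^*-x')+\sum_t(\bar g_t-g_t)\cdot x_t^*+\Big\|\sum_t(\bar g_t-g_t)\Big\|.$$

The regularized-leader inequality (Shalev-Shwartz, 2012, Lemma 2.3) bounds the second sum by $1/\eta+\sum_tg_t\cdot(x_t^*-x_{t+1}^*)$. This is at most $2n\sqrt T/\delta$, because $\|x_t^*-x_{t+1}^*\|\le\eta\|g_t\|/2$. The third sum has mean zero, and the last term has mean at most $n\sqrt T/\delta$.

None of these bounds depends on $x$. The expected regret is therefore at most
$$4\alpha T+4T^{3/4}+3n\sqrt T/\delta\le11\sqrt{n/r}\,T^{3/4}.\qquad∎$$

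## Appendix B Proof of Theorem 3

**(a)** We use two facts from Bochnak et al. (1998, Section 2.8). Semialgebraic maps do not increase dimension. Every nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

Split $n$ into positive integers $n_0,\dots,n_\ell$ that are as equal as possible, and put $k_i=n_0+\dots+n_{i-1}$. Let $\mathcal F$ be the flag manifold of nested orthogonal projections $(\Pi_1,\dots,\Pi_\ell)$ of ranks $k_1,\dots,k_\ell$. Its dimension is $\sum_{i<j}n_in_j=\mathsf t(n,\ell+1)$.

For $E\in\mathcal E$, define
$$q(E)=\max_{1\le i\le\ell}\frac{s_{k_i+1}(E)}{s_{k_i}(E)}>0 .$$
If $q(E)<1$, the projections onto the top $k_i$ eigenvectors of $E$ form a well-defined flag $F(E)\in\mathcal F$. Both maps are semialgebraic and invariant under scaling. So
$$Z=\{(F(E),q(E)):E\in\mathcal E,\ q(E)<1\}$$
is semialgebraic, has dimension at most $\dim\mathcal F$, and is disjoint from $\mathcal F\times\{0\}$. By the second fact, its closure cannot contain all of $\mathcal F\times\{0\}$. Hence there are a flag $(\Pi_i^*)$ and a constant $c\in(0,1)$ such that no $E\in\mathcal E$ satisfies both
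$$q(E)<c\qquad\text{and}\qquad\max_i\|\Pi_i(E)-\Pi_i^*\|<c.\tag{11}$$

Let $\lambda=\Lambda^{1/\ell}$, and let $P$ act as $1,\lambda,\dots,\lambda^\ell$ on the successive orthogonal blocks of this flag. Suppose that $\kappa=\operatorname{cond}(PE)<c\lambda$ for some $E\in\mathcal E$, and rescale $E$ as in (2). Then
$$s_{k_i}(E)\ge\lambda^{1-i}/\kappa,\qquad s_{k_i+1}(E)\le\lambda^{-i},$$
so $q(E)\le\kappa/\lambda<c$. For a unit vector $v$ in the kernel of $\Pi_i^*$,
$$s_{k_i}(E)\,\|\Pi_i(E)v\|\le\|Ev\|\le\|P^{-1}v\|\le\lambda^{-i}.$$
Since the two projections have equal rank,
$$\|\Pi_i(E)-\Pi_i^*\|=\|\Pi_i(E)(I-\Pi_i^*)\|\le\kappa/\lambda<c.$$
So $E$ satisfies both conditions in (11), a contradiction. Thus $\chi(\Lambda)\ge c\Lambda^{1/\ell}$ and $\Lambda_T=O(T^{\ell/(2\ell+2)})$. Theorem 1 gives the regret bound.

**(b)** Allow all matrices whose spectrum lies in $\{\rho,\rho\lambda^{-1},\dots,\rho\lambda^{1-\ell}\}$ for some $\rho>0$ and $\lambda\ge1$. There are finitely many patterns of multiplicities. For each pattern, a matrix is determined up to scale by $\lambda$ and a point of a flag manifold of dimension at most $\mathsf t(n,\ell)$. So the family has at most $\mathsf t(n,\ell)+1$ parameters.

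Given $I\preceq P\preceq\Lambda I$, take $\lambda=\Lambda^{1/\ell}$. Round each eigenvalue of $P$ down to one of $1,\lambda,\dots,\lambda^{\ell-1}$, and let $E$ be the inverse of the result. Then $\operatorname{cond}(PE)\le\lambda$. Hence $\Lambda_T\ge T^{\ell/(2\ell+2)}$, and Theorem 1 completes the proof. ∎
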